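# Large deviations of functionals of the empirical measure when one observation can matter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groeneboom and Shorack (1981) proved Sanov's formula for weighted Kolmogorov–Smirnov statistics, and for functionals that are τ-continuous on certain sets of distribution functions. We consider, on an arbitrary sample space, functionals $\sup_g\Phi(Q,g,\int g\,dQ)$. Here $\Phi$ satisfies a continuity condition of the same kind, and $g$ ranges over a countable Glivenko–Cantelli class with integrable envelope. No exponential moments are required of the class. The upper limit of the normalized log probabilities is found at every right continuity point of an explicit rate, and at every positive level for suprema of centered means. The rate combines a Kullback–Leibler number with the cost of one outlying observation. The upper limit is a limit under a tail regularity condition, but not in general. We give a necessary and sufficient condition on the class for Sanov's formula to hold, at its continuity points, for all such functionals. Both theorems of Groeneboom and Shorack are recovered. Their formula for the weight $-\log t(1-t)$ is shown to fail at high levels for half-spaces under the uniform law on a ball of dimension at least two.

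## 1. Introduction and summary

Let $X_1,X_2,\dots$ be iid with law $P$ on a measurable space $S$, and let $P_n$ be the empirical measure. Write $Qg=\int g\,dQ$. Put $K(Q)=Q\log(dQ/dP)$ if $Q\ll P$, $K(Q)=\infty$ otherwise, and $K(\Omega)=\inf_{Q\in\Omega}K(Q)$. The set $\mathcal M$ of probability measures on $S$ carries the *τ-topology*, generated by the maps $Q\mapsto Q\varphi$ with $\varphi$ bounded and measurable. For a functional $T$ and $\Omega_a=\{Q:T(Q)\ge a\}$, *Sanov's formula* is the assertion

$$\lim n^{-1}\log\Pr(T(P_n)\ge a)=-K(\Omega_a).\tag{1.1}$$

Suppose for the moment that $P$ has a continuous distribution function (df) $F$ on $\mathbb R$, and let $\psi_2(t)=-\log t(1-t)$. Groeneboom and Shorack (1981), cited below as GS, extended the work of Groeneboom, Oosterhoff and Ruymgaart (1979). Their Theorem 2 gives (1.1) at right continuity points of $K(\Omega_a)$ when $T$ is τ-continuous on each of the sets

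$$D_m=\{G:\sup_x|G(x)-F(x)|\,\psi_2(F(x))\le m\}.$$

Their Theorem 1 gives (1.1) for weighted Kolmogorov–Smirnov statistics. It needs a separate proof, since the statistic with weight $\psi_2$ is τ-continuous on no $D_m$.

One line of later work refines the topology. Unbounded test functions may be added if they have all exponential moments; see Schied (1998) and Eichelsbacher and Schmock (2002). Léonard and Najim (2002) allow functions with only some exponential moment, and their rate acquires a positively homogeneous singular part. In such topologies a supremum of infinitely many means is in general only lower semicontinuous, so these theorems do not bound its upper tail.

A second line treats suprema and norms directly; see Sethuraman (1964), Bahadur and Zabell (1979) and Wu (1994). The result closest to ours is that of Arcones (2003), restated as Theorem 2.1 in Arcones (2006). For a Glivenko–Cantelli class $\mathcal F$ with finite envelope, the process $(P_ng)_{g\in\mathcal F}$ satisfies the large deviation principle in $\ell^\infty(\mathcal F)$ with a good rate if and only if the envelope has some exponential moment and

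$$\text{for each }\lambda>0\text{ there is an }r>0\text{ with }\ P\exp\Big(\lambda\sup_{P|g-g'|\le r}|g-g'|\Big)<\infty.\tag{1.2}$$

Condition (1.2) already fails for the weight $\psi_2$. Our purpose is to find the rate when both exponential conditions are dropped. It need not be $K(\Omega_a)$.

Throughout, $\mathcal F$ is a nonempty countable class of real measurable functions whose envelope $H=\sup_{g\in\mathcal F}|g|$ satisfies

$$PH<\infty\quad\text{and}\quad\sup_{g\in\mathcal F}|P_ng-Pg|\to0\ \text{ a.s.}\tag{1.3}$$

Its closure $\bar{\mathcal F}$ in $L^1(P)$ is compact (Lemma 1). Members of $\bar{\mathcal F}$ are represented by real functions with $|f|\le H$. Let $\mathcal X=\mathcal M\times\bar{\mathcal F}\times[-\infty,\infty]$. We call $\Phi:\mathcal X\to[-\infty,\infty]$ *admissible* if there is a measurable $w:S\to[0,\infty]$, with $Pe^{\delta w}<\infty$ for some $\delta>0$, such that the restriction of $\Phi$ to

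$$\mathcal X_m=E_m\times\bar{\mathcal F}\times[-\infty,\infty],\qquad E_m=\{Q:Qw\le m\},$$

is continuous for every $m>0$. We study

$$T(Q)=\sup_{g\in\mathcal F}\Phi(Q,g,Qg),\qquad\Omega_a=\{Q:QH<\infty,\ T(Q)\ge a\}.\tag{1.4}$$

If $T(P_n)$ is not measurable, our results hold for inner and outer probabilities alike.

For $f\in\bar{\mathcal F}$ let $U_r(f)=\{g\in\mathcal F:P|g-f|<r\}$. Define two pairs of indices, which differ in the order of supremum and expectation:

$$\kappa_\pm(f)=\sup\Big\{\lambda\ge0:\ P\sup_{g\in U_r(f)}e^{\pm\lambda g}<\infty\text{ for some }r>0\Big\},$$

$$\kappa^\circ_\pm(f)=\sup\Big\{\lambda\ge0:\ \sup_{g\in U_r(f)}Pe^{\pm\lambda g}<\infty\text{ for some }r>0\Big\}.$$

Clearly $0\le\kappa_\pm\le\kappa_\pm^\circ\le\infty$. Put

$$K^*(Q,f,z)=K(Q)+\kappa_+(f)(z-Qf)^++\kappa_-(f)(Qf-z)^+,\tag{1.5}$$

$$I(a)=\inf\{K^*(\xi):\xi\in\mathcal X,\ \Phi(\xi)\ge a\}.\tag{1.6}$$

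Define $K^\circ$ and $I^\circ$ in the same way from $\kappa^\circ_\pm$.

In (1.5), $K^*=\infty$ if $K(Q)=\infty$, a product with a zero factor is zero, and $(x-y)^+=0$ whenever $x\le y$. If $\kappa^\circ_+(f)>0$, then $f^+$ has an exponential moment by Fatou's lemma, so $Qf^+<\infty$ whenever $K(Q)<\infty$. The same holds for the other sign. Thus $Qf$ is defined whenever it is needed.

We call $\mathcal F$ *regular* if, for each $f\in\bar{\mathcal F}$ and each sign, either $\kappa_\pm(f)=\kappa_\pm^\circ(f)$, or $h=\sup_{g\in U_r(f)}(\pm g)$ satisfies

$$\liminf_{y\to\infty}y^{-1}\log P\big(y\le h<(1+\epsilon)y\big)\ge-\kappa_\pm(f)\tag{1.7}$$

for all $\epsilon>0$ and all small $r>0$.

**THEOREM 1.** *Assume (1.3), let $\Phi$ be admissible, and let $a\in\mathbb R$ and $u_n\to0$. Then*

$$-I(a+)\le\limsup n^{-1}\log\Pr(T(P_n)\ge a+u_n)\le-I(a).\tag{1.8}$$

*If $\mathcal F$ is regular, the lower limit is also at least $-I(a+)$. In that case the limit exists and equals $-I(a)$ wherever $I$ is right continuous.*

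**REMARK 1.** Theorem 2 of GS is the case $\mathcal F=\{0\}$, $\Phi(Q,f,z)=T(Q)$, $w=\psi_2\circ F$. All indices are then infinite, and $I(a)=K(\Omega_a)$. To check admissibility, let $G\in E_m$ and $t=F(x)\le\frac12$. Then $G(x)\psi_2(t)\le m$ by Markov's inequality, and $t\psi_2(t)\le1$. The upper tail is symmetric, so $E_m\subset D_m$ for $m\ge1$.

The next theorem says exactly which classes preserve Sanov's formula.

**THEOREM 2.** *Assume (1.3).*

(i) *For admissible $\Phi$ and all $a$, $\ I(a)\le I^\circ(a)\le K(\Omega_a)\le I^\circ(a+)$.*

(ii) *Formula (1.1) holds for every admissible $\Phi$, at every continuity point of $a\mapsto K(\Omega_a)\in[0,\infty]$, if and only if $\kappa_+=\kappa_+^\circ$ and $\kappa_-=\kappa_-^\circ$ on $\bar{\mathcal F}$.*

For suprema of means the rate has a simpler form, and no continuity assumption is needed. Let $\Lambda_f(\lambda)=\log Pe^{\lambda f}$ for real $\lambda$.

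**THEOREM 3.** *Assume (1.3) and $Pg=0$ for all $g\in\mathcal F$. Let $T(Q)=\sup_{g\in\mathcal F}Qg$, corresponding to $\Phi(Q,f,z)=z$.*

(i) *For every $a>0$,*

$$-\limsup n^{-1}\log\Pr(T(P_n)\ge a)=I(a)=\inf_{f\in\bar{\mathcal F}}\ \sup_{0\le\lambda\le\kappa_+(f)}\{\lambda a-\Lambda_f(\lambda)\},\tag{1.9}$$

$$K(\Omega_a)=\inf_{f\in\bar{\mathcal F}}\ \sup_{\lambda\ge0}\{\lambda a-\Lambda_f(\lambda)\}.\tag{1.10}$$

*Formula (1.1) holds at $a$ if and only if these two numbers agree. They agree for all $a>0$ if $\kappa_+=\kappa_+^\circ$ on $\bar{\mathcal F}$.*

(ii) *If $Pe^{\lambda H}<\infty$ for some $\lambda>0$ and $\sigma^2=\sup_gPg^2>0$, then (1.1) holds for all small $a>0$, and $I(a)=a^2/(2\sigma^2)+O(a^3)$ as $a\downarrow0$. If $P\exp(\lambda\sup_gg)=\infty$ for all $\lambda>0$, then $I\equiv0$.*

**REMARK 2.** Let $X_1$ be a centered vector in a separable Banach space with $E\|X_1\|<\infty$. Take for $\mathcal F$ a countable weak\* dense subset of the dual unit ball. Then (1.3) follows from the strong law, and $\bar{\mathcal F}$ consists of all functionals in that ball. Hence (1.9) evaluates $\limsup n^{-1}\log\Pr(\|X_1+\dots+X_n\|\ge na)$ for every $a>0$, assuming only a first moment.

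**REMARK 3.** By Hölder's inequality, (1.2) implies $\kappa_\pm=\kappa^\circ_\pm$. So the gap between $I$ and $I^\circ$ cannot be seen under Arcones' conditions.

Several ingredients of our proofs are familiar. That the usual upper bound can fail without enough exponential moments is known from examples; see Dinwoodie (1991). Deviations caused by one observation are classical for heavy tails (Nagaev, 1969) and occur in Remark 3 of GS. Local envelopes on a compact index set go back to Wald (1949). Lemma 1(ii) is a form of the exponential equicontinuity used by Wu (1994). The vanishing masses in Lemma 3 resemble those in Remark 9 of GS and Csiszár (1984), and the linear terms in $K^\circ$ parallel the singular entropy of Léonard and Najim. What is new is that the true coefficients of these terms are the indices $\kappa_\pm$ of the local envelopes.

Sections 2 and 3 contain applications. The theorems and corollaries are proved in Section 4.

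## 2. Applications to tests of fit

Let $\mathcal C$ be a countable Glivenko–Cantelli class of sets with $0<P(C)\le\frac12$ and $\inf_CP(C)=0$. Let $\psi$ be positive and continuous on $(0,\frac12]$, with $\psi(0+)=\infty$. Put

$$k(p,t)=p\log\frac pt+(1-p)\log\frac{1-p}{1-t}$$

for $p\in[0,1]$, and $k(p,t)=\infty$ otherwise. The weighted Kolmogorov–Smirnov statistic over $\mathcal C$, and the analogue of the statistic of Berk and Jones (1979), are

$$KS_n=\sup_{C\in\mathcal C}\psi(P(C))\,|P_n(C)-P(C)|,\qquad BJ_n=\sup_{C\in\mathcal C}k(P_n(C),P(C)).$$

Let $\Theta$ be the closure of $\{P(C):C\in\mathcal C\}$ in $(0,\frac12]$. With $\sup\emptyset=0$, define

$$k_\psi(a)=\inf_{t\in\Theta}k(t+a/\psi(t),t),\qquad W(x)=\sup\{\psi(P(C)):x\in C\in\mathcal C\},$$

and let $\gamma=\sup\{\lambda\ge0:Pe^{\lambda W}<\infty\}$.

**COROLLARY 1.** *Suppose $PW<\infty$, and let $a>0$.*

(i) *For $KS_n$ we have $K(\Omega_a)=k_\psi(a)$, whereas*

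$$\limsup n^{-1}\log\Pr(KS_n\ge a)=-\min\{k_\psi(a),\gamma a\}.\tag{2.1}$$

(ii) *If $W$ is formed with $\psi=\psi_2$, then $\gamma\le1$ and*

$$\limsup n^{-1}\log\Pr(BJ_n\ge a)=-\gamma a.\tag{2.2}$$

(iii) *These upper limits are limits if $y^{-1}\log P(W>y)\to-\gamma\in(-\infty,0)$. The one in (2.1) is also a limit if $k_\psi(a)\le\gamma a$.*

**REMARK 4.** To recover Theorem 1 of GS, let $P$ be uniform on $(0,1)$, and let $\mathcal C$ consist of the intervals $(0,t]$ and $(1-t,1)$ with rational $t\le\frac12$. Then $k_\psi$ is their $g_\psi$. Put $\beta=\liminf_{t\downarrow0}\log(1/t)/\psi(t)$. Since $k(p,t)\le p\log(1/t)-\log(1-t)$, we have $k_\psi(a)\le\beta a$.

If $\beta>0$, the bound $P(W>y)\le2\sup\{t:\psi(t)>y\}$ gives $\gamma\ge\beta$, so the second term in (2.1) plays no role. If $\beta=0$, then $k_\psi=0$ and the binomial lower bound suffices. Bounded weights have infinite indices and fall under Theorem 3. The one-sided statistics lie between a single binomial deviation and $KS_n$.

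In higher dimensions the second term does matter.

**EXAMPLE 1.** Let $P$ be uniform on the unit ball of $\mathbb R^d$, $d\ge2$, and let $\psi=\psi_2$. Let $\mathcal C$ consist of the half-spaces with rational coefficients and $0<P(C)\le\frac12$. The infimum of $P(C)$ over $C\ni x$ is the mass of a cap of height $1-|x|$, which is of order $(1-|x|)^{(d+1)/2}$. Hence $P(W>y)$ is of order $e^{-2y/(d+1)}$, and for all $a>0$,

$$\lim n^{-1}\log\Pr(KS_n\ge a)=-\min\Big\{k_{\psi_2}(a),\frac{2a}{d+1}\Big\},\qquad\lim n^{-1}\log\Pr(BJ_n\ge a)=-\frac{2a}{d+1}.$$

For $t\le\frac12$ and $p\in[0,1]$ we have $k(p,t)\ge p\log(1/t)-\log2\ge p\psi_2(t)-\log4$. Thus $k_{\psi_2}(a)\ge a-\log4$. So Sanov's formula for $KS_n$, which holds for small $a$ by Theorem 3, is false for $a>\frac{d+1}{d-1}\log4$. For $BJ_n$ it is false at every $a>0$, because $K(Q)\ge k(Q(C),P(C))$ gives $K(\Omega_a)\ge a$.

On the line, integral statistics obey Sanov's formula for every weight that gives them a finite mean.

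**COROLLARY 2.** *Let $P$ be uniform on $(0,1)$, let $1\le p<\infty$, and let $\mu\neq0$ be a Borel measure on $(0,1)$ that is finite on compact sets. Write $\|\cdot\|$ for the norm of $L^p(\mu)$, and put $Y_x(t)=1\{x\le t\}-t$. If $E\|Y_{X_1}\|<\infty$, then (1.1) holds at every $a>0$ for*

$$T(G)=\Big(\int|G(t)-t|^p\,d\mu(t)\Big)^{1/p}.$$

*The rate is positive if and only if $\|Y_{X_1}\|$ has some exponential moment.*

For instance, take $p=2$ and multiply the Anderson–Darling weight $1/(t(1-t))$ by $\psi_2(t)$. Then $\|Y_x\|\sim\psi_2(x)/\sqrt2$ at the endpoints, so the rate is positive. This functional takes the value $\infty$ on every $D_m$, so Theorem 2 of GS does not apply to it.

The following example shows that regularity cannot be omitted from the last part of Theorem 1.

**EXAMPLE 2.** Let $y_j=4^j$, $j\ge1$. Let $S$ have $\lceil e^{y_j/2}\rceil$ points "of level $j$", each of mass $e^{-y_j}$, and one further point carrying the remaining mass. Let $\mathcal F$ consist of the functions $y_j1_{\{x\}}$ with $x$ of level $j$, and let $T(Q)=\sup_gQg$. Since $S$ is countable and $PH<\infty$, (1.3) holds. Also $\kappa_+(0)=\frac12$, so $I(a+)\le a/2$ for $a>0$.

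The event $T(P_n)\ge a$ requires some point of some level $j$ to be observed at least $\lceil na/y_j\rceil$ times. Hence

$$\Pr(T(P_n)\ge a)\le2^{n+1}\sum_j\exp\{y_j/2-\max(na,y_j)\}.$$

Take $n=\lceil2y_l/a\rceil$. Each term with $j\le l$ is at most $e^{-3na/4}$, and the other terms sum to $O(e^{-na})$. The lower limit in Theorem 1 is therefore at most $-3a/4+\log2$, while the upper limit is at least $-a/2$. For $a>4\log2$ there is no limit.

## 3. Applications to linear combinations of order statistics

Consider

$$T(G)=\int_0^1J(u)G^{-1}(u)\,du,\qquad J\in L^1(0,1),\tag{3.1}$$

for df's $G$ with finite mean. For logistic $F$, Corollary 3 of GS requires $\int|J(u)|/(u(1-u))\,du<\infty$, which excludes scores with a nonzero limit at an endpoint. Boistard (2007) gives results under other tail conditions and treats the exponential law separately.

A class $\mathcal F$ with one member suffices to admit such scores. This is the case of our theorems nearest to Léonard and Najim (2002), and we include it to illustrate the dependence of $\Phi$ on $Q$.

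**COROLLARY 3.** *Let $S=\mathbb R$ and $Ee^{\delta|X_1|}<\infty$ for some $\delta>0$. Suppose $J$ has finite limits $J_0$ at $0$ and $J_1$ at $1$. Then (1.1) holds for (3.1) at every continuity point of $K(\Omega_a)$.*

*Put $f(x)=J_1x^+-J_0x^-$ and $\kappa=\sup\{\lambda:Pe^{\lambda f}<\infty\}$. If $\kappa<\infty$, then (1.1) holds for every real $a$, and*

$$K(\Omega_a)=\inf_{K(G)<\infty}\{K(G)+\kappa\,(a-T(G))^+\}.\tag{3.2}$$

**EXAMPLE 3.** Gini's mean difference has $J(u)=4u-2$ and $f(x)=2|x|$. For logistic $F$ we get $\kappa=\frac12$, so (1.1) and (3.2) hold at all levels.

## 4. Proofs

We use the following known facts. A *basic* subset of $\mathcal M$ is one defined by finitely many strict inequalities on integrals of bounded measurable functions.

**(F1)** $K(Q)=\sup\{Q\varphi:\varphi\text{ bounded},\ Pe^\varphi=1\}$. If $K(Q)<\infty$ and $Pe^\varphi<\infty$, then $Q\varphi^+<\infty$ and $Q\varphi\le K(Q)+\log Pe^\varphi$.

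**(F2)** The set $\{K\le L\}$ is τ-compact. If a finite union $V$ of basic sets contains it, then $\limsup n^{-1}\log\Pr(P_n\notin V)\le-L$. This is part of Sanov's theorem; for arbitrary $S$ see de Acosta (1994) and Csiszár (2006).

**(F3)** If $\mathcal F_1,\mathcal F_2$ satisfy (1.3) and $\chi$ is continuous on $\mathbb R^2$, then $\{\chi(g_1,g_2):g_i\in\mathcal F_i\}$ is Glivenko–Cantelli, provided that its envelope is integrable (van der Vaart and Wellner, 2000, Theorem 3).

**(F4)** If $Y$ is the supremum of $\sum_{i\le n}u(X_i)$ over countably many functions $u:S\to[0,1]$, then $\log Ee^{\theta Y}\le(e^\theta-1)EY$ for $\theta\ge0$. For finite classes $Y$ is self-bounding, and this is Theorem 6.12 of Boucheron, Lugosi and Massart (2013). Monotone convergence gives the countable case.

**(F5)** If $Pf=0$ and $a>0$, then $n^{-1}\log\Pr(P_nf\ge a)\to-\sup_{\lambda\ge0}\{\lambda a-\Lambda_f(\lambda)\}$ (Dembo and Zeitouni, 1998, Corollary 2.2.19).

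Write $g^M=(-M)\vee(g\wedge M)$. For given $f$ and $M$, put

$$\Delta_n(r)=\sup_{g\in U_r(f)}P_n|g^M-f^M|.$$

**LEMMA 1.** (i) *$\bar{\mathcal F}$ is compact.*

(ii) *Let $f\in\bar{\mathcal F}$ and $M,\epsilon,L>0$. For all small $r$, $\limsup n^{-1}\log\Pr(\Delta_n(r)>\epsilon)\le-L$.*

**PROOF.** (i) Fix $\epsilon>0$. By (F3) there is a realization $x_1,\dots,x_n$, with all $H(x_i)$ finite, for which $P|g-g'|\le P_n|g-g'|+\epsilon$ for all $g,g'\in\mathcal F$. The vectors $(g(x_i))_{i\le n}$ form a bounded subset of $\mathbb R^n$. Hence $\mathcal F$ has a finite $2\epsilon$-net in $L^1(P)$.

(ii) By (F3) and bounded convergence, $\limsup E\Delta_n(r)\le r$. Apply (F4) and Markov's inequality to $Y=n\Delta_n(r)/(2M)$. The upper limit in question is at most $\{(e^\theta-1)r-\theta\epsilon\}/(2M)$. Choose $\theta$ large and then $r$ small. □

A *box* in $\mathcal X$ is the product of a basic set, an open ball of $\bar{\mathcal F}$ and a relatively open interval of $[-\infty,\infty]$. For a box $N$ define the measurable event

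$$A_n(N)=\{(P_n,g,P_ng)\in N\text{ for some }g\in\mathcal F\},$$

and put $\ell_n(N)=n^{-1}\log\Pr(A_n(N))$. Appeals to symmetry below mean replacing $\mathcal F$ by $-\mathcal F$.

**LEMMA 2.** *Let $\xi=(Q,f,z)$ with $K(Q)<\infty$, and let $0<c<K^*(\xi)$. Then $\limsup\ell_n(N)\le-c$ for some box $N\ni\xi$.*

**PROOF.** Suppose first that $K^*(\xi)=K(Q)$. Choose a bounded $\varphi$ with $Pe^\varphi=1$ and $Q\varphi>c$. By Markov's inequality, any box containing $\xi$ with first factor $\{R:R\varphi>c\}$ will do.

Otherwise we may assume by symmetry that $\kappa_+(f)>0$ and $Qf<z$. Choose $0<\lambda<\kappa_+(f)$, real numbers $b,b'$ with $Qf<b<b'<z$, and $\epsilon>0$ such that

$$K(Q)+\lambda(b'-b)-(2+\lambda)\epsilon>c.\tag{a}$$

Take a bounded $\varphi$ with $Pe^\varphi=1$ and $Q\varphi>K(Q)-\epsilon$. Take $r_0$ such that $h=\sup_{g\in U_{r_0}(f)}g$ has $Pe^{\lambda h}<\infty$. Since $Qf^+<\infty$, monotone and dominated convergence give an $M$ with

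$$Qf^M<b,\qquad P\exp\{\varphi+\lambda(h-M)^+\}\le e^\epsilon.\tag{b}$$

Choose $r\le r_0$ by Lemma 1(ii) with $L=c$. Let $N$ be the product of

$$\{R:R\varphi>K(Q)-\epsilon,\ Rf^M<b\},$$

the ball of radius $r$ about $f$, and $(b',\infty]$.

Each $g\in U_r(f)$ satisfies $g\le g^M+(h-M)^+$. So on $A_n(N)\cap\{\Delta_n(r)\le\epsilon\}$ we have $b'<b+\epsilon+P_n(h-M)^+$, and therefore

$$P_n\{\varphi+\lambda(h-M)^+\}>K(Q)-\epsilon+\lambda(b'-b-\epsilon).$$

By Markov's inequality, (b) and (a), this event has probability at most $e^{-nc}$. The choice of $r$ takes care of $\{\Delta_n(r)>\epsilon\}$. □

**LEMMA 3.** *Let $\xi=(Q,f,z)$ lie in a box $N$, and let $\eta>0$.*

(i) *If $K^*(\xi)<\infty$, then $N$ contains a point $\xi'=(Q',f,z')$ with $dQ'/dP$ bounded, $z'$ finite and $K^*(\xi')<K^*(\xi)+\eta$. The same is true for $K^\circ$.*

(ii) *If $K^\circ(\xi)<\infty$, then $N$ contains a point $(Q',g,Q'g)$ with $g\in\mathcal F$, $dQ'/dP$ bounded and $K(Q')<K^\circ(\xi)+\eta$.*

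**PROOF.** (i) Let $Q_j=Q(\,\cdot\mid dQ/dP\le j)$. Then $Q_j\to Q$ in total variation, $K(Q_j)\to K(Q)$, and $Q_jf$ is finite. It suffices to find finite $z_j\to z$ for which the last two terms of (1.5) do not increase.

If both indices vanish at $f$, any such sequence will do. Otherwise assume by symmetry that $\kappa_+(f)>0$. Then $Qf<\infty$, and finiteness of $K^*(\xi)$ forces $z<\infty$. If $z$ is finite, so is $Qf$, and we take $z_j=z+Q_jf-Qf$. If $z=-\infty$, then $\kappa_-(f)=0$, since otherwise $Qf$ would be finite and $K^*(\xi)$ infinite. In this case take $z_j=\min(-j,Q_jf)$. The proof for $K^\circ$ is identical.

(ii) By (i) and symmetry, assume that $dQ/dP$ is bounded and $s=z-Qf\in[0,\infty)$. If $s=0$, take $Q'=Q$ and $g$ close to $f$.

Let $s>0$ and $\lambda>\kappa_+^\circ(f)$. For each $j$ there are $g_j\in U_{1/j}(f)$ and $y_j\ge j$ with

$$P(g_j>y_j)\ge e^{-\lambda y_j},$$

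since otherwise a uniform tail bound would give $\kappa_+^\circ(f)\ge\lambda$. For $j>s$ put

$$R_j=P(\,\cdot\mid g_j>y_j),\qquad\epsilon_j=s/R_jg_j\le s/y_j,\qquad Q_j=(1-\epsilon_j)Q+\epsilon_jR_j.$$

Each $Q_j$ has a bounded density, and $(Q_j,g_j,Q_jg_j)\to\xi$. By convexity,

$$K(Q_j)\le K(Q)+\epsilon_j\lambda y_j\le K(Q)+\lambda s.$$

Take $\lambda$ close to $\kappa^\circ_+(f)$ and $j$ large. □

**LEMMA 4.** *If $\xi$ lies in a box $N$, then*

$$\limsup\ell_n(N)\ge-K^*(\xi),\qquad\liminf\ell_n(N)\ge-K^\circ(\xi).$$

*If $\mathcal F$ is regular, then $\liminf\ell_n(N)\ge-K^*(\xi)$.*

**PROOF.** By Lemma 3(i) and symmetry, it suffices to treat $\xi=(Q,f,z)$ with $q=dQ/dP$ bounded and $s=z-Qf\in[0,\infty)$.

Let $V$ be the first factor of $N$. Choose $\epsilon>0$ such that $[z-3\epsilon,z+3\epsilon]$ lies in the third factor. Since $|P_n\varphi-P_{n-1}\varphi|\le2\|\varphi\|_\infty/n$, there is a basic set $V'$ with $Q\in V'\subset V$ such that, for large $n$, $P_{n-1}\in V'$ implies $P_n\in V$.

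Choose $M$ with $2Q(H-M)^+<\epsilon/3$. Let $r$ be so small that $U_r(f)$ lies in the second factor of $N$, and that Lemma 1(ii) applies with $\epsilon/3$ and some $L>\log\|q\|_\infty$. Put

$$B_n=\Big\{P_n\in V',\ \sup_{g\in U_r(f)}|P_ng-Qf|\le\epsilon\Big\}.$$

For $g\in U_r(f)$,

$$|P_ng-Qf|\le\Delta_n(r)+2P_n(H-M)^++|P_nf-Qf|.$$

The product measures satisfy $Q^n\le\|q\|_\infty^nP^n$, so $Q^n(\Delta_n(r)>\epsilon/3)\to0$. The law of large numbers now gives $Q^n(B_n)\to1$. For each $\eta>0$,

$$\Pr(B_n)\ge e^{-n(K(Q)+\eta)}\,Q^n\big(B_n\cap\{P_n\log q\le K(Q)+\eta\}\big),$$

and hence

$$\liminf n^{-1}\log\Pr(B_n)\ge-K(Q).\tag{a}$$

If $s=0$, then $B_n\subset A_n(N)$, so $\liminf\ell_n(N)\ge-K(Q)$. Applied to the points supplied by Lemma 3(ii), this proves the assertion about $K^\circ$ for every $\xi\in N$.

Now let $s>0$ and $\kappa_+(f)<\infty$. Put $h=\sup_{g\in U_r(f)}g$ and

$$C_n=\{ns\le h(X_n)<n(s+\epsilon)\}.$$

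On $B_{n-1}\cap C_n$ some $g\in U_r(f)$ has $ns-1<g(X_n)<n(s+\epsilon)$. This $g$ depends on $X_n$, but $B_{n-1}$ controls all members of $U_r(f)$ at once. Thus $|P_ng-z|\le2\epsilon+O(1/n)$. By independence, for large $n$,

$$\Pr(A_n(N))\ge\Pr(B_{n-1})\Pr(C_n).\tag{b}$$

For $\lambda>\kappa_+(f)$ we have $Pe^{\lambda h}=\infty$, while $h<\infty$ a.s. Therefore

$$\sum_ne^{\lambda sn}P\big(ns\le h<(n+1)s\big)=\infty.$$

It follows that $\limsup n^{-1}\log\Pr(C_n)\ge-\kappa_+(f)s$. With (a) and (b), this proves the first assertion.

Finally let $\mathcal F$ be regular. If $\kappa_+(f)=\kappa_+^\circ(f)$, then $K^*(\xi)=K^\circ(\xi)$ and we are done. Otherwise (1.7) gives $\liminf n^{-1}\log\Pr(C_n)\ge-\kappa_+(f)s$ for small $r$, and (a) and (b) apply again. □

**PROOF OF THEOREM 1.** For $L>0$ put $m(L)=(L+\log Pe^{\delta w})/\delta$. By (F1) and Markov's inequality,

$$\{K\le L\}\subset E_{m(L)},\qquad\Pr(P_n\notin E_{m(L)})\le e^{-nL}.\tag{4.1}$$

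The upper bound is trivial if $I(a)=0$. Otherwise fix $0<L<I(a)$ and let $m=m(L)$. The set

$$\Gamma=\{K\le L\}\times\bar{\mathcal F}\times[-\infty,\infty]\subset\mathcal X_m$$

is compact. We put each $\xi\in\Gamma$ in a box of one of two kinds. If $\Phi(\xi)<a$, continuity gives a box $N$ with $\sup_{N\cap\mathcal X_m}\Phi<a$. If $\Phi(\xi)\ge a$, then $K^*(\xi)>L$, and Lemma 2 gives a box with $\limsup\ell_n(N)\le-L$.

Finitely many of these boxes cover $\Gamma$. By the tube lemma and compactness, their union contains $V\times\bar{\mathcal F}\times[-\infty,\infty]$, where $V\supset\{K\le L\}$ is a finite union of basic sets. There is an $a'<a$ such that $\Phi\le a'$ on $N\cap\mathcal X_m$ for every selected box of the first kind.

Suppose that $a+u_n>a'$, $T(P_n)\ge a+u_n$ and $P_n\in V\cap E_m$. Then $\Phi(P_n,g,P_ng)>a'$ for some $g\in\mathcal F$. So $A_n(N)$ occurs for a selected box of the second kind. By (F2) and (4.1), the upper limit in (1.8) is at most $-L$. Let $L\uparrow I(a)$.

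For the lower bounds, note that $I(a+)=\inf\{K^*(\xi):\Phi(\xi)>a\}$. Take $\xi$ with $\Phi(\xi)>a$ and $K^*(\xi)<\infty$, and put $L=K^*(\xi)+1$. There are $a'>a$ and a box $N\ni\xi$ with

$$\Phi\ge a'\quad\text{on }N\cap\mathcal X_{m(L)}.\tag{4.2}$$

For large $n$,

$$\Pr(T(P_n)\ge a+u_n)\ge\Pr(A_n(N))-e^{-nL}.$$

Both lower bounds now follow from Lemma 4. □

**PROOF OF THEOREM 2.** (i) The first inequality holds because $K^*\le K^\circ$.

Let $Q\in\Omega_a$ with $K(Q)<\infty$. Since $Q\ll P$ and $QH<\infty$, the map $f\mapsto Qf$ is continuous on $\bar{\mathcal F}$ by dominated convergence. By (4.1) and compactness, $\Phi(Q,f,Qf)\ge a$ for some $f\in\bar{\mathcal F}$. As $K^\circ(Q,f,Qf)=K(Q)$, we get $I^\circ(a)\le K(\Omega_a)$.

Next take $\xi$ with $\Phi(\xi)>a$ and $K^\circ(\xi)<\infty$. Choose $N$ as in (4.2), with $L=K^\circ(\xi)+1$. For $\eta<1$, the measure $Q'$ of Lemma 3(ii) lies in $E_{m(L)}$, and hence in $\Omega_a$. Thus $K(\Omega_a)\le K^\circ(\xi)+\eta$, which gives the last inequality.

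(ii) If the indices agree, then $\mathcal F$ is regular and $I=I^\circ$. By (i),

$$K(\Omega_b)\le I(a)\le I(a+)\le K(\Omega_{b'})\qquad\text{for }b<a<b'.$$

So Theorem 1 yields (1.1) at every continuity point.

Conversely, suppose by symmetry that $\kappa_+(f_0)<\lambda<\kappa_+^\circ(f_0)$ for some $f_0$. Choose $r$ with $B=\sup_{g\in U_r(f_0)}Pe^{\lambda g}<\infty$. For $b>\max(0,Pf_0)$ define the admissible function

$$\Phi(Q,f,z)=\big(1-P|f-f_0|/r\big)^+\min(z^+,b+1).$$

Let $b<a<b+1$. If $T(Q)\ge a$, then $Qg>b$ for some $g\in U_r(f_0)$. So (F1) gives $K(\Omega_a)\ge\lambda b-\log B$. On the other hand,

$$I(a+)\le K^*(P,f_0,b+1)=\kappa_+(f_0)(b+1-Pf_0).$$

For large $b$ we thus have $I(a+)<K(\Omega_a)$ throughout $(b,b+1)$. By (1.8), formula (1.1) fails on this interval, which contains continuity points of the monotone function $K(\Omega_a)$. □

**PROOF OF THEOREM 3.** (i) Fix $f\in\bar{\mathcal F}$, so that $Pf=0$. Write $\kappa=\kappa_+(f)$ and $i_f(a)=\inf\{K^*(Q,f,z):Q\in\mathcal M,\ z\ge a\}$. Then $I=\inf_fi_f$. We claim that

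$$i_f(a)=\sup_{0\le\lambda\le\kappa}\{\lambda a-\Lambda_f(\lambda)\},\qquad a>0.\tag{a}$$

If $\kappa=0$, the point $(P,f,a)$ shows that both sides vanish. Let $\kappa>0$. For $0<\lambda<\kappa$ and $z\ge a$, (F1) gives

$$K^*(Q,f,z)\ge K(Q)+\lambda(a-Qf)^+\ge\lambda a-\Lambda_f(\lambda)$$

whenever $K(Q)<\infty$. Since $\Lambda_f$ is left continuous on $(0,\infty)$, this proves "$\ge$" in (a).

For the converse let $dQ_\lambda=e^{\lambda f-\Lambda_f(\lambda)}dP$. The mean $Q_\lambda f=\Lambda_f'(\lambda)$ is continuous and nondecreasing on $(0,\kappa)$, and tends to $0$ as $\lambda\downarrow0$. If it equals $a$ somewhere, use the point $(Q_\lambda,f,a)$. Otherwise $0\le\Lambda_f'<a$ on $(0,\kappa)$. If $\kappa<\infty$, then

$$K^*(Q_\lambda,f,a)=\lambda a-\Lambda_f(\lambda)+(\kappa-\lambda)(a-\Lambda_f'(\lambda)),$$

and we let $\lambda\uparrow\kappa$. What remains is the *exceptional case*, in which $\kappa=\infty$ and $f\le a$ a.s. The right side of (a) is then $-\log P(f=a)$. When finite, it is attained by $Q=P(\,\cdot\mid f=a)$. This proves (a), and the same argument applies to $i_f^\circ$, defined from $K^\circ$.

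Outside the exceptional case, either $\kappa<\infty$ or $a<\operatorname{ess\,sup}f$. The convex function $i_f$ is then finite near $a$, and so continuous at $a$. By Theorem 1, the upper limit in (1.9) is at least $-I(a+)\ge-i_f(a)$.

Since $f$ is an a.s. limit of members of $\mathcal F$,

$$T(P_n)\ge P_nf\quad\text{a.s.}\tag{b}$$

In the exceptional case this gives $\Pr(T(P_n)\ge a)\ge P(f=a)^n=e^{-ni_f(a)}$. Taking the infimum over $f$ and using the upper bound in (1.8), we obtain (1.9).

Let $c(a)$ denote the right side of (1.10). Formula (a) for $i^\circ_f$ gives $I^\circ(a)\le c(a)$. As in the proof of Theorem 2(i), each $Q\in\Omega_a$ with $K(Q)<\infty$ has $Qf\ge a$ for some $f\in\bar{\mathcal F}$. So $c(a)\le K(\Omega_a)$ by (F1). Finally $K(\Omega_a)\le i^\circ_f(a)$ for every $f$. In the exceptional case this follows by using $P(\,\cdot\mid f=a)$, and otherwise from Theorem 2(i) and the continuity of $i^\circ_f$. Hence

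$$I^\circ(a)=c(a)=K(\Omega_a).$$

This proves (1.10), and shows that $I(a)=K(\Omega_a)$ when $\kappa_+=\kappa_+^\circ$. By (b) and (F5), the lower limit in (1.1) is at least $-c(a)$. So (1.1) is equivalent to $I(a)=K(\Omega_a)$.

(ii) Suppose $Pe^{2\delta H}<\infty$. Then $\kappa_+\ge2\delta$ on $\bar{\mathcal F}$. Since $Pe^{\lambda f}\ge1$, we have $|\Lambda_f'''|\le8P(H^3e^{\delta H})$ on $[0,\delta]$. With $v=Pf^2\le\sigma^2$, it follows that, uniformly in $f$,

$$\Lambda_f(\lambda)=v\lambda^2/2+O(\lambda^3),\qquad\Lambda_f'(\lambda)=v\lambda+O(\lambda^2).$$

If $v\ge\sigma^2/4$ and $a$ is small, then $\Lambda_f'(8a/\sigma^2)>a$. The inner suprema in (1.9) and (1.10) are then both attained in $[0,8a/\sigma^2]$, and their common value is $a^2/(2v)+O(a^3)$. If $v<\sigma^2/4$, the choice $\lambda=a/\sigma^2$ shows that both are at least $7a^2/(8\sigma^2)-O(a^3)$. For small $a$, such $f$ affect neither infimum. This proves the first statement.

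If $\kappa_+>0$ throughout $\bar{\mathcal F}$, a finite cover by balls shows that $\sup_gg$ has some exponential moment. So in the absence of such a moment $\kappa_+(f)=0$ for some $f$, and $I\equiv0$. □

**PROOF OF COROLLARY 1.** For $C\in\mathcal C$ with $t=P(C)$, put $f_C=\psi(t)(1_C-t)$, and let $\mathcal F_+=\{f_C:C\in\mathcal C\}$. Since $t\psi(t)\le P(W1_C)$, we have $-PW\le f_C\le W$. Moreover $P|f_C|=2t(1-t)\psi(t)$ tends to $0$ along a sequence in $\mathcal C$ if and only if $t\to0$.

For $t<\delta$,

$$|P_nf_C|\le(P_n+P)\Big(W\,1\Big\{W\ge\inf_{s<\delta}\psi(s)\Big\}\Big),$$

while for $t\ge\delta$ the weights are bounded. Letting $n\to\infty$ and then $\delta\downarrow0$ verifies (1.3).

Suppose $f_{C_j}\to f\ne0$ in $L^1(P)$. Along a subsequence $P(C_j)\to t\in\Theta$, and then $1_{C_j}$ converges to an indicator $1_A$. Thus $f=\psi(t)(1_A-t)$ with $t=P(A)=P(f>0)$. It follows that $t(f)=P(f>0)$ is continuous on $\bar{\mathcal F}_+$, including at $0$. By compactness it takes every value in $\Theta$.

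The functions in a small ball about $f\ne0$ are uniformly bounded, so all indices are infinite there. A ball about $0$ contains every $f_C$ with $P(C)$ small, so its upper envelope differs from $W$ by a bounded function. Hence $\kappa_+(0)=\gamma$ and $\kappa_-(0)=\infty$ for $\mathcal F_+$, while $\kappa_\pm(0)=\gamma$ for $\mathcal F_+\cup(-\mathcal F_+)$.

(i) Apply Theorem 3 to $\mathcal F_+\cup(-\mathcal F_+)$. The function $0$ contributes $\gamma a$ to (1.9) and $\infty$ to (1.10). The others contribute $k(t\pm a/\psi(t),t)$ to both. The minus sign may be ignored, because $\partial_p^2k=1/(p(1-p))$ implies $k(t-x,t)\ge k(t+x,t)$ for $t\le\frac12$ and $x\ge0$.

(ii) We have $Pe^{\lambda W}\ge P(C)^{1-\lambda}$ for all $C\in\mathcal C$, so $\gamma\le1$. Use the class $\mathcal F_+$. Put $\Phi(Q,0,z)=z^+$. For $f\ne0$ put $\Phi(Q,f,z)=k(p,t)$, where $t=t(f)$ and $p$ is the point of $[0,1]$ nearest to $t+z/\psi_2(t)$. Then $T(P_n)=BJ_n$.

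Continuity needs checking only as $t\to0$ and $z\to z_0$. Write

$$k(p,t)=p\log(1/t)-(1-p)\log(1-t)+p\log p+(1-p)\log(1-p).$$

If $z_0<\infty$, then $p\to0$ and $p\log(1/t)\to z_0^+$. If $z_0=\infty$, the first term tends to $\infty$ and the others are bounded. So $\Phi$ is admissible.

In (1.6), the points with $f=0$ contribute $\gamma a$. If $f=\psi_2(t)(1_A-t)\ne0$, finiteness of $K^*$ forces $z=Qf$, and then $K(Q)\ge k(Q(A),t)\ge a\ge\gamma a$. Thus $I(a)=\gamma a$, and Theorem 1 gives (2.2).

(iii) The tail assumption gives (1.7) for any $h$ with $h-W$ bounded, so both classes are regular. By Theorem 1, both lower limits are at least $-\gamma a$. For $KS_n$ the lower limit is also at least $-k_\psi(a)$, with no tail assumption, by the proof of Theorem 3(i). □

**PROOF OF COROLLARY 2.** Apply Remark 2 to the centered vectors $Y_{X_i}\in L^p(\mu)$. Then $\bar{\mathcal F}$ consists of the functions $g_u(x)=\int uY_x\,d\mu$, with $u$ in the unit ball of the dual space. By Theorem 3 it suffices to prove $\kappa_+\ge\kappa_+^\circ$.

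Let $0<\lambda<\kappa^\circ_+(f)$. By Fatou's lemma there are $r>0$ and $B<\infty$ such that $Pe^{\lambda g_u}\le B$ whenever $P|g_u-f|<2r$. Choose $\delta<\frac12$ with

$$2E\|Y_{X_1}1_{(0,\delta)\cup(1-\delta,1)}\|<r.$$

Given $g_u\in U_r(f)$, let $v$ equal $|u|$ on $(0,\delta)$, $-|u|$ on $(1-\delta,1)$, and $u$ elsewhere. Then $v$ lies in the dual unit ball and $P|g_v-g_u|<r$. So $Pe^{\lambda g_v}\le B$.

For $x\le\frac12$ we have $Y_x=Y_{1/2}+1_{[x,1/2)}$. Hence, with $c=2\|Y_{1/2}\|<\infty$,

$$g_v(x')\ge g_u(x)-c\qquad\text{for }0<x'\le x<\delta.$$

So $x<\delta$ and $g_u(x)>y$ imply $xe^{\lambda(y-c)}\le B$. In the same way, $x>1-\delta$ and $g_u(x)>y$ imply $(1-x)e^{\lambda(y-c)}\le B$. On $[\delta,1-\delta]$ the $g_u$ are uniformly bounded. Therefore, for large $y$,

$$P\Big(\sup_{g\in U_r(f)}g>y\Big)\le2Be^{-\lambda(y-c)},$$

and $\kappa_+(f)\ge\lambda$. The last statement of the corollary follows from Theorem 3(ii) and the monotonicity of $I$. □

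**PROOF OF COROLLARY 3.** Take $w(x)=|x|$ and $\mathcal F=\{f\}$, so that $\kappa_\pm=\kappa_\pm^\circ$. For $G$ with finite mean, Fubini's theorem gives $T(G)=Gf+R(G)$, where

$$R(G)=\int_0^\infty\!\int_{G(x)}^1(J(u)-J_1)\,du\,dx-\int_{-\infty}^0\!\int_0^{G(x)}(J(u)-J_0)\,du\,dx.$$

Put $R(G)=0$ for other $G$. For $G\in E_m$ and $A>m$, the part of $R(G)$ coming from $|x|>A$ is bounded in absolute value by

$$m\sup_{u\ge1-m/A}|J(u)-J_1|+m\sup_{u\le m/A}|J(u)-J_0|,$$

which tends to $0$ as $A\to\infty$. The part from $|x|\le A$ is weakly continuous by bounded convergence, and hence τ-continuous. Thus $\Phi(G,f,z)=R(G)+z$ is admissible, and Theorem 2(ii) gives the first assertion.

Minimizing (1.5) over $z\ge a-R(G)$ shows that $I(a)=I^\circ(a)$ equals the right side of (3.2). If $\kappa<\infty$, this function is finite and Lipschitz in $a$. Theorem 2(i) then gives (3.2), and every $a$ is a continuity point. □

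## References

[1] Arcones, M. A. (2003). Large deviations of empirical processes. In *High Dimensional Probability III* 205–223. Birkhäuser.

[2] Arcones, M. A. (2006). On the Bahadur slope of the Lilliefors and the Cramér–von Mises tests of normality. *IMS Lecture Notes Monogr. Ser.* **51** 196–206.

[3] Bahadur, R. R. and Zabell, S. L. (1979). Large deviations of the sample mean in general vector spaces. *Ann. Probab.* **7** 587–621.

[4] Berk, R. H. and Jones, D. H. (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics. *Z. Wahrsch. Verw. Gebiete* **47** 47–59.

[5] Boistard, H. (2007). Large deviations for L-statistics. *Statist. Decisions* **25** 89–125.

[6] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

[7] Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* **12** 768–793.

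[8] Csiszár, I. (2006). A simple proof of Sanov's theorem. *Bull. Braz. Math. Soc.* **37** 453–459.

[9] de Acosta, A. (1994). On large deviations of empirical measures in the τ-topology. *J. Appl. Probab.* **31A** 41–47.

[10] Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

[11] Dinwoodie, I. H. (1991). A note on the upper bound for i.i.d. large deviations. *Ann. Probab.* **19** 1732–1736.

[12] Eichelsbacher, P. and Schmock, U. (2002). Large deviations of U-empirical measures in strong topologies and applications. *Ann. Inst. H. Poincaré Probab. Statist.* **38** 779–797.

[13] Groeneboom, P., Oosterhoff, J. and Ruymgaart, F. H. (1979). Large deviation theorems for empirical probability measures. *Ann. Probab.* **7** 553–586.

[14] Groeneboom, P. and Shorack, G. R. (1981). Large deviations of goodness of fit statistics and linear combinations of order statistics. *Ann. Probab.* **9** 971–987.

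[15] Léonard, C. and Najim, J. (2002). An extension of Sanov's theorem: application to the Gibbs conditioning principle. *Bernoulli* **8** 721–743.

[16] Nagaev, A. V. (1969). Integral limit theorems taking large deviations into account when Cramér's condition does not hold. I. *Theory Probab. Appl.* **14** 51–64.

[17] Schied, A. (1998). Cramér's condition and Sanov's theorem. *Statist. Probab. Lett.* **39** 55–60.

[18] Sethuraman, J. (1964). On the probability of large deviations of families of sample means. *Ann. Math. Statist.* **35** 1304–1316.

[19] van der Vaart, A. W. and Wellner, J. A. (2000). Preservation theorems for Glivenko–Cantelli and uniform Glivenko–Cantelli classes. In *High Dimensional Probability II* 115–133. Birkhäuser.

[20] Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20** 595–601.

[21] Wu, L. (1994). Large deviations, moderate deviations and LIL for empirical processes. *Ann. Probab.* **22** 17–27.
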